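# ALMOST TIGHT LOGARITHMIC HARDNESS OF CHECKPOINT REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-mixture search trains a swarm of proxy models, and sharing checkpoints can remove most of that training. The Mixture Training Reuse (MTR) problem asks for the cheapest checkpoint tree that realizes $m$ target mixtures. Its published guarantee concerns the training saved, which says little about the training that remains when the savings are large. We determine the approximability of the remaining cost up to lower-order factors. For the arbitrary-order problem MTR-a, we prove that no polynomial-time planner attains ratio $(\log m)^{1-\varepsilon}$ unless NP has quasi-polynomial-time algorithms. Unless NP has subexponential-time algorithms, the lower bound rises to $\log m/(\log\log m)^{O(1)}$. The same bounds hold for Camin–Sokal parsimony and for rectilinear Steiner arborescences in unbounded dimension, so the $O(\log m)$ ratio known for these problems is essentially optimal. For the random-order problem MTR-r with Forward-TV cap $\tau_f$, we give an $O(\log m+1/\tau_f)$-approximation and prove the same lower bounds for every fixed cap. The main tool is a proof system in which every consistent distribution of local views with small support yields a global proof, even when the support is much larger than the proof.

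## 1 INTRODUCTION

The weights of a pre-training corpus are often chosen by training small models on many candidate mixtures and fitting a surrogate to their losses (Liu et al., 2025). Anonymous (2027) observes that these runs can branch from shared checkpoints and formalizes the planning task as the MTR problem. That paper proves NP-completeness in the arbitrary-order setting (MTR-a), and it shows that greedy agglomeration obtains half of the optimal savings. For the random-order setting (MTR-r), it gives a planner without an approximation guarantee.

Both problems are defined by their cost, and a guarantee on savings controls the cost only weakly. For example, if the best plan for $m$ unit-budget targets costs $m/1000$, then a plan with half of the optimal savings may be five hundred times more expensive. Large savings are also common: on the synthetic families of Anonymous (2027), they average $84.6\%$ at $m=2000$. This leads to the question studied here: how close to the minimum training cost can an efficient planner come?

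We show that the answer is a logarithmic factor, up to lower-order terms. A ratio of $O(\log m)$ for MTR-a follows from a classical construction of Rao et al. (1992). Our main result is that no polynomial-time planner attains $(\log m)^{1-\varepsilon}$, for any fixed $\varepsilon>0$, unless NP has quasi-polynomial-time algorithms. The difficulty comes from the irreversibility of training. If data could also be removed at unit cost, a minimum spanning tree would give a constant ratio.

A logarithmic lower bound must make a plan pay at nearly all of its $\log m$ scales. We therefore construct swarms of two kinds. In the first, *all* targets fall into small groups that share almost all of the data on which their members differ from the rest. In the second, *no* group shares well, even if it is superpolynomially larger than those groups. We prove that the two kinds are hard to distinguish, by a direct reduction from 3-coloring that does not invoke the PCP theorem. We then show that a fixed Forward-TV cap changes neither the upper nor the lower bound.

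Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 states the hardness theorem, and Section 5 builds the hard instances. Section 6 gives the matching planners, and Section 7 concludes. Appendix A contains all proofs.

## 2 Related Work

MTR-a is the rectilinear Steiner arborescence problem for terminals of equal $\ell_1$ norm. In the plane, that problem has a 2-approximation (Rao et al., 1992) and an approximation scheme (Lu & Ruan, 2000). Rao et al. also convert a Steiner tree into an arborescence at a logarithmic loss, and Das et al. (2012, Lemma 9) do so in every dimension. For binary terminals, the problem is the parsimony criterion of Camin & Sokal (1965), or Steiner arborescence in the directed hypercube (Mahapatra et al., 2021). Day et al. (1986) prove it NP-complete by a reduction from vertex cover, which on bounded-degree graphs excludes a small constant ratio. We know of no earlier superconstant lower bound for any of these problems. Lower bounds for general directed Steiner trees, such as the $\log^{2-\varepsilon}$ bound of Halperin & Krauthgamer (2003), exceed the upper bound here and so cannot carry over.

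Our intermediate problem is related to Minimum $k$-Union (Chlamtáč et al., 2017) and Densest $k$-Subgraph (Khot, 2006; Manurangsi, 2017; Rashkovits, 2026). Those problems compare single sets of equal size, whereas we must compare a whole partition with much larger sets. The reduction borrows three ideas. Covering an instance evenly by randomized proofs is due to Feige & Kilian (1998). Axis-parallel low-degree tests and vanishing certificates come from algebraic PCPs (Babai et al., 1991; Ben-Sasson & Sudan, 2008), and we mask the certificates in the standard zero-knowledge manner. Identifying a polynomial within a large list from its derivatives at one point is due to Kalev & Ta-Shma (2022). The new step uses this identification to extract one global proof from an exponentially large list of local views.

## 3 Problem formulation

We use the model of Anonymous (2027), and all logarithms have base two. The input is a set of targets $p^{(1)},\dots,p^{(m)}$ in the probability simplex over $d$ domains. A *plan* is a rooted tree of checkpoints in $\mathbb R^d_{\ge0}$. Its root is $0$, its leaves are the targets, and checkpoints are coordinatewise nondecreasing along edges. Its cost is the total $\ell_1$ length of its edges.

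**Problem 1** (MTR-a)**.** *Find a plan of minimum cost $\mathrm{OPT}_{\rm a}$.*

Write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. The Forward-TV score of target $j$ is $F_j=\sum_e \ell_e\,\mathrm{TV}(r_e,p^{(j)})$. The sum runs over the edges on its path, where edge $e$ has length $\ell_e$ and normalized increment $r_e$.

**Problem 2** (MTR-r)**.** *Given a rational cap $\tau_f\in(0,1]$, find a plan of minimum cost $\mathrm{OPT}_{\rm r}$ subject to $F_j\le\tau_f$ for every $j$.*

For nonempty $S\subseteq[m]$, let $q(S)$ be the coordinatewise minimum of its targets. Let $w(S)=\|q(S)\|_1$, and call $\bar w(S)=1-w(S)$ the *deficit* of $S$. A *binary plan* is a binary tree on $[m]$ in which the node with leaf set $S$ carries $q(S)$ and the top node is attached to $0$. The next statement is the cost form of Lemmas 1 and 6 of Anonymous (2027).

**Lemma 1** (Cost as total deficit)**.** *Some binary plan is optimal for MTR-a. A binary plan costs $1+\sum_S\bar w(S)$, where $S$ ranges over its $m-1$ branching nodes.*

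## 4 MTR-A IS HARD TO APPROXIMATE

Let QP denote deterministic quasi-polynomial time, and let $\mathrm{SUBEXP}=\bigcap_{\alpha>0}\mathrm{DTIME}(2^{N^\alpha})$.

**Theorem 1** (Almost logarithmic hardness)**.** *There is an absolute constant $C$ such that the following hold.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, MTR-a has no polynomial-time $(\log m)^{1-\varepsilon}$-approximation for any fixed $\varepsilon>0$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, MTR-a has no polynomial-time $O\big(\log m/(\log\log m)^{C}\big)$-approximation.*

*Both statements hold even for estimating the optimal value, and even when all targets are uniform distributions on sets of the same size.*

### 4.1 SET-UNION REFORMULATION

Let $\Gamma(1),\dots,\Gamma(m)$ be distinct sets of a common size $\Delta$ with union $[d]$. Let target $j$ be uniform on the domains *outside* $\Gamma(j)$, so that the swarm is a family of ablation runs. A group can share exactly the domains that none of its members omits. Hence

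$$\bar w(S)=\frac{\Delta}{d-\Delta}\big(\gamma(S)-1\big),\qquad\text{where}\quad \gamma(S)=\frac1\Delta\Big|\bigcup_{j\in S}\Gamma(j)\Big|. \tag{1}$$

The function $\gamma$ is monotone and subadditive, and $\gamma(S)\le|S|$. The following theorem shows that it is hard to locate the scale at which $\gamma(S)$ first falls far below $|S|$.

**Theorem 2** (Gap between scales)**.** *There is an absolute constant $c$ with the following property. Given a graph $G$ on $N=2^n$ vertices, where $n\ge c$, and an even integer $k\ge n$, one can deterministically construct such a set system in time $m^{O(1)}$. It satisfies $k\le\log m\le k(n\log k)^c$, and:*

1. *if $G$ is 3-colorable, then $[m]$ has a partition into parts $S_i$ with $\log|S_i|\le(n\log k)^c$ and $\sum_i\gamma(S_i)\le m/\lceil\log m\rceil$;*
2. *otherwise, $\gamma(S)\ge n^{-c}\min\{|S|,2^{k/2}\}$ for every $S\subseteq[m]$.*

In the first case, a plan pays only for the few levels inside the parts, because all higher levels together cost no more than one of them can. In the second case, every plan pays at $k/2$ levels. Taking $k$ much larger than $n$ gives Theorem 1.

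### 4.2 CONSEQUENCES FOR STEINER ARBORESCENCES

After scaling, the hard targets are binary vectors of equal Hamming weight.

**Corollary 1.** *Both lower bounds of Theorem 1 hold for Camin–Sokal parsimony with $m$ taxa, and for the rectilinear Steiner arborescence problem with $m$ terminals when the dimension is part of the input.*

## 5 CONSTRUCTING THE HARD SWARMS

We now describe the construction behind Theorem 2. Targets will be tuples of local views of a proof that $G$ is 3-colorable, and the views of one proof overlap heavily. The difficulty is that a group may contain many conflicting views of the same part of the proof. We resolve this by attaching fingerprints that keep conflicting views apart.

Throughout, $n$ exceeds a sufficiently large absolute constant and $k\ge n$. Set

$$b=(104n)^2,\quad r=2n+2,\quad D=nb^2k,\quad s=2^{k/2},\quad \zeta=\frac1{2100\,b^2n^6},\quad \delta=\zeta^2 .$$

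Let $\mathbb F$ be the field of order $Q$, where $Q>b$ is the least prime for which

$$\eta:=\frac{rb^2kD}{Q-b}\le\frac{\delta^2}{9k}.$$

Then $D<Q\le k^{O(1)}$ and $kD+1<s$. In a product set, a *line* fixes all coordinates but one and a *face* fixes all but two. The free coordinates are its *directions*.

### 5.1 A GRID ENCODING WITH UNIFORM LOCAL VIEWS

The first step encodes $G$ by constraints on the faces of a grid. Every target must later belong to a good group, so every locally acceptable labeling must occur equally often in honest proofs.

**Lemma 2** (Grid encoding)**.** *Let $\Sigma$ be a set of size $b$. For every face $R$ of $\Sigma^n$, one can declare some labelings $R\to\mathbb F^r$ legal so that:*

1. *all faces have the same positive number of legal labelings, and legality is decidable in time $(NQ)^{O(1)}$;*
2. *if $G$ is 3-colorable, there is a random labeling of $\Sigma^n$ whose restriction to each face is uniform over the legal labelings of that face;*
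3. *if some labeling of $\Sigma^n$ is illegal on at most a $1/(100n^2)$ fraction of the faces, then $G$ is 3-colorable.*

### 5.2 FINGERPRINTED VIEWS

Identify $\Sigma$ with $\{0,\dots,b-1\}\subset\mathbb F$, and put $\Omega=\Sigma\times\{1,\dots,Q-b\}$. For $h=(\sigma,u)\in\Omega$, the Chinese remainder theorem gives a polynomial $\lambda_h\in\mathbb F[t]$ of degree at most $bk$ with

$$\lambda_h(0)=\sigma,\qquad \lambda_h(t)\equiv j \pmod{(t-u-j)^k}\quad\text{for every } j\in\Sigma. \tag{2}$$

The first condition preserves the grid encoding at $t=0$. The second makes substitution of $\lambda_h$ reveal $k$ Taylor coefficients of each slice of a polynomial, at points controlled by $u$.

Give the variables $\xi_1,\dots,\xi_a$ weight $bk$, and give $t$ weight $1$. Let $\mathcal P_a$ be the space of $r$-tuples of polynomials in these variables with weighted degree at most $D$ and degree less than $b$ in each $\xi_i$. Substituting $\xi_i=\lambda_h(t)$ maps $\mathcal P_a$ into $\mathcal P_{a-1}$. In this way an element of $\mathcal P_n$ *restricts* to every face, line and point of $\Omega^n$. The *shadow* of $F\in\mathcal P_a$ is the labeling $\sigma\mapsto F(\sigma,0)$ of $\Sigma^a$. For $a\le n$, interpolation shows that every labeling is a shadow.

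**Lemma 3** (A random restriction identifies a list member)**.** *Let $a\in\{1,2\}$ and $i\le a$, and let $\mathcal L\subseteq\mathcal P_a$ have at most $s$ elements. There is a decoder that, for every $F\in\mathcal L$, recovers $F$ from $(h,F|_{\xi_i=\lambda_h})$ for all but an $\eta$ fraction of $h\in\Omega$.*

Each face of $\Omega^n$ projects to a face of $\Sigma^n$. A *view* is a face of $\Omega^n$ together with an element of $\mathcal P_2$ whose shadow is legal for the projected face. Let $V$ be the set of views. A *trace* of a view is a line of its face together with the restriction to that line, so each view has exactly $2|\Omega|$ traces. A *cluster* consists of one view on each face of $\Omega^n$, all of which are restrictions of a single $F\in\mathcal P_n$.

**Lemma 4** (Clusters cover evenly)**.** *All faces carry the same number of views. If $G$ is 3-colorable, there is a random cluster whose view on each face is uniformly distributed.*

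### 5.3 AN ENTROPY GAP

Each line lies in $n-1$ faces. Hence a random trace of a uniformly random view in a cluster leaves exactly $\log(n-1)$ bits of uncertainty about the view. The central lemma states that no distribution of small support can imitate this unless $G$ is 3-colorable.

**Lemma 5** (Entropy gap)**.** *Suppose that $G$ is not 3-colorable. Let $X$ be a random view taking at most $s$ values, and let $Y$ be a uniformly random trace of $X$. Then $H(X\mid Y)\le\log(n-1)-\delta$.*

The intuition is as follows. By Lemma 3, the uncertainty can only come from the second direction of the face, so that direction must be almost uniform. The same lemma lets the value at a point determine the polynomial on each line through it. We can therefore transport a value along lines, and the faces force transports in different directions to commute. Transporting one value across the whole grid produces a labeling to which Lemma 2 applies.

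### 5.4 FROM ENTROPY TO UNIONS

We amplify the gap by a Cartesian power and then convert it into a gap between union sizes by hashing. Let $\kappa=\lceil c_0\delta^{-1}\log k\rceil$ for a sufficiently large absolute constant $c_0$, and identify $[m]$ with $V^\kappa$. A trace of $x\in V^\kappa$ is a tuple consisting of one trace of each component. Put

$$B=\big\lceil (n-1)^\kappa\,2^{-\kappa\delta/2}\big\rceil .$$

Let $\mathcal H$ be a family of $O(m^2)$ functions $[m]\to[B]$ in which any two distinct inputs collide under at most a $1/B$ fraction of the functions (Carter & Wegman, 1979). Define

$$\Gamma(x)=\big\{(y,\psi,\psi(x)) : y\text{ is a trace of }x,\ \psi\in\mathcal H\big\}. \tag{3}$$

In a product of clusters, each trace is shared by far more than $B$ targets, so the union is small. If $G$ is not 3-colorable, a noticeable fraction of the traces in any small group are shared by at most $B$ of its members, and hashing keeps those members apart.

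## 6 MATCHING PLANNERS FOR MTR-A AND MTR-R

We adapt the tour-halving construction of Rao et al. (1992) to the Forward-TV constraint. The additional observation is that every binary plan for a group $S$ is feasible when $\bar w(S)\le\tau_f/2$.

**Algorithm 1:** Tour halving with a Forward-TV cap.

```
Compute a minimum spanning tree of the targets under TV distance
List the targets in depth-first order
Let L_j be the TV length of this list up to target j
Group the targets by the value of floor(2 L_j / τ_f)
for each group do
    Build a binary plan by recursively halving its list
return the union of these plans
```

**Theorem 3** (Approximability of MTR-r)**.** *Algorithm 1 uses $O(m^2d)$ arithmetic operations and returns a feasible MTR-r plan of cost at most*

$$1+\big(2\lceil\log m\rceil+4/\tau_f\big)\,(\mathrm{OPT}_{\rm a}-1).$$

*Conversely, both lower bounds of Theorem 1 hold for MTR-r with every fixed cap $\tau_f$.*

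Since $\mathrm{OPT}_{\rm a}\le\mathrm{OPT}_{\rm r}$, the ratio is $O(\log m)$ for every fixed cap. Omitting the grouping step removes the term $4/\tau_f$ and recovers the classical bound for MTR-a.

The same comparison with a tour also bounds the cost of the greedy planner of Anonymous (2027), which always merges the two blocks whose union has the smallest deficit.

**Proposition 1.** *Greedy agglomeration is an $O(\log^3m)$-approximation for the cost of MTR-a.*

## 7 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the best polynomial-time ratio for the cost of checkpoint reuse lies between $\log m/(\log\log m)^{O(1)}$ and $O(\log m)$, with or without a fixed Forward-TV cap. The hard instances have a number of domains that grows with $m$, so they do not restrict planners for small $d$. We leave open whether the $\log\log m$ factors can be removed, and whether $\mathrm P\ne\mathrm{NP}$ alone excludes every constant ratio.

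## References

Anonymous. Provable checkpoint reuse for RegMix proxy swarms. Submission to *ICLR*, 2027.

L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1, 1991.

E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

J. H. Camin and R. R. Sokal. A method for deducing branching sequences in phylogeny. *Evolution*, 19(3), 1965.

J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2), 1979.

E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *SODA*, 2017.

A. Das, K. Fleszar, S. Kobourov, J. Spoerhase, S. Veeramoni, and A. Wolff. Polylogarithmic approximation for generalized minimum Manhattan networks, 2012. *arXiv:1203.6481*.

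W. H. E. Day, D. S. Johnson, and D. Sankoff. The computational complexity of inferring rooted phylogenies by parsimony. *Mathematical Biosciences*, 81(1), 1986.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2), 1998.

E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. In *APPROX/RANDOM*, 2022.

S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM Journal on Computing*, 36(4), 2006.

Q. Liu, X. Zheng, N. Muennighoff, G. Zeng, L. Dou, T. Pang, J. Jiang, and M. Lin. RegMix: Data mixture as regression for language model pre-training. In *ICLR*, 2025.

B. Lu and L. Ruan. Polynomial time approximation scheme for the rectilinear Steiner arborescence problem. *Journal of Combinatorial Optimization*, 4(3), 2000.

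S. Mahapatra, M. Narayanan, and N. S. Narayanaswamy. Parameterized algorithms for the Steiner arborescence problem on a hypercube, 2021. *arXiv:2110.02830*.

P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017. Revised in 2026 under a weaker hypothesis, *arXiv:1611.05991*.

S. K. Rao, P. Sadayappan, F. K. Hwang, and P. W. Shor. The rectilinear Steiner arborescence problem. *Algorithmica*, 7, 1992.

S. Rashkovits. Constant-factor hardness for densest $k$-subgraph from a weighted cut gap, 2026. *arXiv:2612.14509*.

# A PROOFS

*Proof of Lemma 1.* Let $c(u)$ be the checkpoint at an internal node $u$, and let $\mathrm{ch}(u)$ be its number of children. Because edges are monotone, the cost of any plan is $m-\sum_u(\mathrm{ch}(u)-1)\|c(u)\|_1$. Replace each $u$ by $\mathrm{ch}(u)-1$ binary nodes. Every target below a new node $S$ dominates $c(u)$, so $w(S)\ge\|c(u)\|_1$. The resulting binary plan is therefore no more expensive. Any binary plan costs $m-\sum_Sw(S)=1+\sum_S\bar w(S)$. □

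*Proof of Theorem 1.* Pad a 3-coloring instance with isolated vertices so that it has $2^n$ vertices, with $n$ sufficiently large. Apply Theorem 2 and write $E=(n\log k)^c$. Since $\gamma([m])=d/\Delta$, Lemma 1 and (1) give, for every binary plan $T$,

$$J(T):=\frac{d-\Delta}{\Delta}\,\mathrm{cost}(T)=\gamma([m])-1+\sum_S\big(\gamma(S)-1\big).$$

First, suppose that $G$ is 3-colorable. Build a balanced tree on each part $S_i$, and join these trees by a balanced tree on the parts. The nodes inside the parts contribute at most $m\lceil E\rceil$. By subadditivity, each of the at most $\lceil\log m\rceil$ upper levels contributes at most $\sum_i\gamma(S_i)$. Hence $J(T)\le m+m\lceil E\rceil+m\le4Em$.

Second, suppose that $G$ is not 3-colorable. Put $f(z)=z\log\min\{z,s\}$, where $s=2^{k/2}\le m$. If a node of size $z$ has children of sizes $z_1$ and $z_2$, then

$$f(z)-f(z_1)-f(z_2)=\sum_{i=1,2}z_i\log\frac{\min\{z,s\}}{\min\{z_i,s\}}\le2\min\{z,s\}.$$

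Indeed, a summand vanishes if $z_i\ge s$, and otherwise we use $\log x\le x$. Summing over the tree gives $\sum_S\min\{|S|,s\}\ge f(m)/2=mk/4$. Thus every binary plan has $J(T)\ge mk/(4E)-m$, which is at least $mk/(8E)$ when $k\ge8E$.

For such $k$, the two cases are separated by a factor of at least $k/(32E^2)\ge\log m/(32E^3)$.

For the first statement, take $k=2n^A$ with an integer $A>7c/\varepsilon$, where we may assume $\varepsilon<1$. For large $n$, we have $k\ge8E$ and $32E^3<n^{7c}\le(\log m)^\varepsilon$. The reduction takes time $2^{n^{O(1)}}$, which is quasi-polynomial in $N$.

For the second statement, fix $\alpha>0$ and take $k=2\lceil N^\alpha\rceil$. Then $n\le\alpha^{-1}\log k$ and $\log k\le\log\log m$, so $32E^3=O_\alpha((\log\log m)^{6c})$. With $C=6c+1$, the assumed algorithm decides 3-colorability in time $2^{O(N^{2\alpha})}$. As $\alpha$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

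*Proof of Corollary 1.* Multiply the targets by $d-\Delta$. The resulting binary vectors have equal weight, so none lies on a monotone path to another. Any arborescence, pruned of branches without terminals, is therefore a scaled plan. Conversely, the scaled checkpoints $q(S)$ of a binary plan are binary vectors. Replacing its edges by monotone hypercube paths gives a subgraph that contains an arborescence of no greater length. Both problems thus have optimal value $(d-\Delta)\mathrm{OPT}_{\rm a}$. □

The proof of Lemma 2 uses the following version of the axis-parallel test of Babai et al. (1991).

**Lemma 6.** *Let $I\subset\mathbb F$ have size $104n$, let $a\le2n$, and let $e_1,\dots,e_a\le13$. For $f:I^a\to\mathbb F$, let $\beta_l$ be the fraction of lines in direction $l$ on which $f$ does not have degree at most $e_l$. If $\beta=\sum_l\beta_l\le1/42$, then $f$ differs on at most a $\beta$ fraction of $I^a$ from a polynomial with individual degrees at most $e_1,\dots,e_a$.*

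*Proof.* Put $\rho=13/|I|=1/(8n)$, so that $a\rho\le1/4$. We use induction on $a$ under the weaker hypothesis $\beta\le(1-\rho)^a/28$. The case $a=0$ is trivial.

Slice the grid along its last coordinate. The slices have average $\beta$-value $\beta-\beta_a$. Choose the $e_a+1$ slices with the smallest values. Each of these values is at most $\beta/(1-\rho)$, and their sum is at most $14(\beta-\beta_a)$. Apply the induction hypothesis to these slices, and interpolate the resulting polynomials to obtain $P$.

A line in direction $a$ agrees entirely with $P$ if it passes its degree test and agrees with $P$ on the chosen slices. Hence the set $\{f\ne P\}$ has density $\mu\le\beta_a+14(\beta-\beta_a)\le1/2$.

On a passing line in any direction, this set has density $\mu'=0$ or $\mu'\ge1-\rho$, so its indicator has variance at most $\rho\mu'$. On a failing line, the variance is at most $1/4$. The Efron–Stein inequality bounds the total variance by the sum over directions of the average variance on lines. Therefore

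$$\mu/2\le\mu(1-\mu)\le\beta/4+a\rho\mu\le\beta/4+\mu/4,$$

which gives $\mu\le\beta$. □

*Proof of Lemma 2.* Fix $I\subset\mathbb F\setminus\{0,1\}$ of size $104n$. Within this proof, identify $\Sigma$ with $I^2$. Regard $y\in I^{2n}$ as the point of $\Sigma^n$ whose $i$-th coordinate is $(y_i,y_{n+i})$. Write $x$ and $x'$ for the two halves of $y$, and put $z_l=y_l(y_l-1)$.

Let $G$ have vertex set $\{0,1\}^n$, and let $\theta\in\mathbb F$ be a nonsquare. Let $C_G(y,v,v')$ be the polynomial that is multilinear in $y$ and, for Boolean $y=(x,x')$, equals

$$\begin{cases}(v-v')^2-\theta(v^3-v)^2,& x=x',\\ v^2+vv'+v'^2-1,& xx'\text{ is an edge},\\ 0,&\text{otherwise.}\end{cases}$$

The first expression vanishes exactly when $v=v'\in\{0,\pm1\}$. On $\{0,\pm1\}^2$, the second vanishes exactly when $v\ne v'$. Thus $C_G(y,A_1(x),A_2(x'))$ vanishes on the Boolean cube exactly when $A_1$ and $A_2$ restrict to the same proper coloring by $\{0,\pm1\}$.

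A *certificate* is a tuple $(A_1(x),A_2(x'),g_1(y),\dots,g_{2n}(y))$ of polynomials. The individual degrees of $A_1,A_2$ are at most $2$, and those of each $g_l$ are at most $13$. We require that $z_l$ divides $g_l$ and that

$$\textstyle\sum_l g_l=C_G(y,A_1,A_2). \tag{4}$$

A *local certificate* on a face $R$ is a tuple of polynomials in its four free variables that satisfies the same conditions on $R$, with divisibility required only for the four free indices $l$. The legal labelings are the value tables of local certificates. Since $|I|>13$, a table determines its local certificate.

For the first claim, legality can be checked by interpolation. To count local certificates, fix an index $l$ that is not free. All polynomials other than $g_l$ can be chosen independently. Equation (4) then determines an admissible $g_l$, because its right side has individual degrees at most $13$. Every face has two free variables in each half, so the count does not depend on the face.

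For the second claim, fix a proper coloring. Choose $A_1$ and $A_2$ independently and uniformly among its extensions. Then choose $(g_l)$ uniformly among the tuples that complete a certificate. Such tuples exist: successive division of the right side of (4) by $z_1,\dots,z_{2n}$ raises no individual degree, and it leaves a multilinear remainder that vanishes on the cube and is therefore zero.

Fix a face $R$. For an index $l$ that is not free, $z_l$ takes a nonzero constant value $z_l(R)$ on $R$. Multiplying any local choice of $A_1$ by $z_l/z_l(R)$, for one such $l\le n$, extends it to an admissible polynomial that vanishes on the cube. Hence $A_1|_R$ is uniform, and likewise $A_2|_R$.

Next, take any admissible local tuple $(g_l)$ with sum zero. Multiplying it by $\prod_{l\text{ not free}}z_l/z_l(R)$ extends it to a global tuple with sum zero that meets all degree and divisibility conditions. Hence, given $A_1$ and $A_2$, the tuple $(g_l|_R)$ is uniform over the local solutions of (4). The number of these solutions does not depend on $A_1$ and $A_2$, which proves the claim.

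For the third claim, consider the $r$ functions $A_1$, $A_2$ and $g_l/z_l$ on $I^{2n}$ that the labeling defines. On a line inside a legal face, each satisfies its degree bound. This bound is $0$ for $A_1$ in the variables $x'$, $0$ for $A_2$ in the variables $x$, and $11$ for $g_l/z_l$ in $y_l$. A random line of $I^{2n}$ inside a random face is uniformly distributed, so each function has $\beta\le2n/(100n^2)=1/(50n)$.

Lemma 6 gives polynomials $\tilde A_1(x)$, $\tilde A_2(x')$ and $\tilde h_l(y)$ close to these functions. The polynomial $\sum_lz_l\tilde h_l-C_G(y,\tilde A_1,\tilde A_2)$ vanishes on a fraction of $I^{2n}$ that is at least $1-1/(100n^2)-r/(50n)>1/4$. Its total degree is at most $26n=|I|/4$, so it is zero by the Schwartz–Zippel lemma. Evaluating it on the Boolean cube yields a proper coloring. □

The next lemma is a form of the argument of Kalev & Ta-Shma (2022), with an error bound for every individual list member.

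**Lemma 7.** *Let $\mathcal L\subset\mathbb F[t]$ consist of at most $s$ polynomials of degree at most $D$. There is a decoder that recovers each $f\in\mathcal L$ from $(v,\ f\bmod(t-v)^k)$ for all but $kD$ points $v\in\mathbb F$.*

*Proof.* Assume that $\mathcal L$ is nonempty. For a multilinear polynomial $W(x_0,\dots,x_{k-1})$, write $W[f]=W(f,f',\dots,f^{(k-1)})$, which has degree at most $kD$. Requiring $W[f]=0$ for all $f\in\mathcal L$ imposes at most $s(kD+1)<2^k$ homogeneous linear conditions on $W$. Choose a nonzero solution of least total degree.

This solution is not constant, so $W=x_jW_1+W_0$, where $W_1\ne0$ and both $W_0$ and $W_1$ involve only $x_0,\dots,x_{j-1}$. By minimality, $W_1[f]\ne0$ for some $f\in\mathcal L$. Let $v$ be any point other than its at most $kD$ roots.

Suppose that $g\in\mathcal L\setminus\{f\}$ and that $f-g$ vanishes at $v$ to order exactly $e\ge k$. Then

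$$0=W[f]-W[g]=(f-g)^{(j)}\,W_1[f]+g^{(j)}\big(W_1[f]-W_1[g]\big)+\big(W_0[f]-W_0[g]\big).$$

Since $j<e\le D<Q$, the first term has order exactly $e-j$ at $v$. The other terms have order at least $e-j+1$, which is a contradiction. Thus no other member of $\mathcal L$ agrees with $f$ modulo $(t-v)^k$.

Remove $f$ and repeat. This orders $\mathcal L$ so that each member agrees with some later member at no more than $kD$ points $v$. The decoder outputs the last member consistent with its input. □

*Proof of Lemma 3.* Write $F$ as at most $rb$ polynomials $f(\xi_i,t)$, one for each component and each power of the other variable $\xi$, if there is one. For $h=(\sigma,u)$ and $j\in\Sigma$, condition (2) gives

$$f(\lambda_h(t),t)\equiv f(j,t)\pmod{(t-u-j)^k}.$$

As $F$ ranges over $\mathcal L$, the polynomial $f(j,t)$ takes at most $s$ values. Lemma 7 recovers it for all but $kD$ values of $u$. These at most $rb^2$ polynomials determine $F$, so a union bound gives the failure probability $\eta$. □

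*Proof of Lemma 4.* The shadow map on $\mathcal P_2$ is linear and surjective, so its fibers have equal size. The first claim therefore follows from Lemma 2(1).

For the second claim, draw a labeling from Lemma 2(2), and draw $F\in\mathcal P_n$ uniformly with that shadow. Since $\lambda_{(\sigma,u)}(0)=\sigma$, the restriction of $F$ to a face has a uniformly random legal shadow. Restriction maps the zero-shadow subspace of $\mathcal P_n$ onto that of $\mathcal P_2$, because an element of $\mathcal P_2$ is also an element of $\mathcal P_n$ that ignores the other variables. Hence the restriction is uniform given its shadow. □

*Proof of Lemma 5.* Suppose that $H(X\mid Y)>\log(n-1)-\delta$. We construct a labeling that satisfies the hypothesis of Lemma 2(3). All distances between distributions are in total variation.

A *state* is a point of $\Omega^n$ together with a value in $\mathcal P_0$. Let $(\mathbf i,\mathbf j)$ be the two directions of $X$ in random order, and let $Z$ be the state of $X$ at a uniformly random point of its face. We may take $Y$ to be the trace through that point in direction $\mathbf i$. Given $(X,Y)$, the state $Z$ is uniform along $Y$. Let $\nu$ be the law of $Z$.

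**The directions are almost independent of the state.** The pair $(Y,\mathbf j)$ determines the face of $X$. Given $(X,\mathbf i,\mathbf j)$, the $\mathbf j$-th coordinate of the line of $Y$ is uniform in $\Omega$. Lemma 3, applied on each face to the support of $X$, thus recovers $X$ from $(Y,\mathbf j)$ with error probability at most $\eta$. Fano's inequality gives

$$H(X\mid Y,\mathbf j)\le2\sqrt\eta+\eta\log s\le\delta,$$

and hence $H(\mathbf j\mid Y)>\log(n-1)-2\delta$.

Let $\mathbf j'$ be a fresh uniform element of $[n]\setminus\{\mathbf i\}$. By Pinsker's inequality, $(Y,\mathbf j)$ is within $\sqrt\delta=\zeta$ of $(Y,\mathbf j')$. Consequently $(Z,\mathbf i,\mathbf j)$ is within $\zeta$ of $(Z,\mathbf i,\mathbf j')$.

By symmetry, $\mu(z,i):=\Pr[Z=z,\mathbf i=i]$ equals $\Pr[Z=z,\mathbf j=i]$. Therefore

$$\Pr[Z=z,\mathbf j=i]-\Pr[Z=z,\mathbf j'=i]=\mu(z,i)-\frac{\nu(z)-\mu(z,i)}{n-1}=\frac n{n-1}\Big(\mu(z,i)-\frac{\nu(z)}n\Big).$$

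Thus $(Z,\mathbf i)$ is within $\zeta$ of the product of $\nu$ and a uniform direction. It follows that $(Z,\mathbf i,\mathbf j)$ is within $2\zeta$ of the product of $\nu$ and a uniform ordered pair of distinct directions.

Let $\pi=\Pr[(\mathbf i,\mathbf j)=(i,j)]$ and $\pi_0=1/(n(n-1))$. Then $|\pi-\pi_0|\le4\zeta<\pi_0$, so the law $\nu_{ij}$ of $Z$ given this event is defined. Also $\|\pi\nu_{ij}-\pi_0\nu\|_1\le4\zeta$. Together these bounds give

$$\mathrm{TV}(\nu_{ij},\nu)\le4n^2\zeta\qquad\text{for all } i\ne j. \tag{5}$$

**Moves along lines.** For each line of $\Omega^n$, the views in the support of $X$ have at most $s$ traces on that line. Fix the decoder of Lemma 3 for this list, and let it output the zero polynomial wherever it has no output in $\mathcal P_1$. For a state $z$ and $g\in\Omega$, define the state $M_i^gz$ as follows. Decode a polynomial from $z$ on the line through its point in direction $i$, and restrict that polynomial to the point of the line with $i$-th coordinate $g$.

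A sample of $\nu_{ij}$ has the form $z=x[h,h']$. Here $x$ is a random view with directions $i,j$, the coordinates $h,h'$ are uniform and independent of each other and of $x$, and $x[h,h']$ denotes the state of $x$ at these coordinates. For every fixed $x$ and $h'$, all but an $\eta$ fraction of $h$ satisfy $M_i^gx[h,h']=x[g,h']$ for all $g$ simultaneously. The same holds in direction $j$. For $z\sim\nu_{ij}$ and arguments independent of $z$, we obtain three facts.

- (i) If $g$ is uniform, then the law of $M_i^gz$ is within $\eta$ of $\nu_{ij}$.
- (ii) With probability at least $1-4\eta$, both $M_i^gM_j^{g'}z$ and $M_j^{g'}M_i^gz$ equal $x[g,g']$.
- (iii) Fix $u,u'$, and label each $(\sigma,\sigma')\in\Sigma^2$ by the value of $M_i^{(\sigma,u)}M_j^{(\sigma',u')}z$ at $t=0$. With probability at least $1-(b+1)\eta$, this labeling is the shadow of $x$. In that event it is legal for the projection of the face through $z$ with directions $i,j$.

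By (i) and (5), one move with a uniform argument changes $\nu$ by at most $8n^2\zeta+\eta\le9n^2\zeta$. Call a random state *typical* if it is obtained from a sample of $\nu$ by at most $n-2$ moves with independent uniform arguments. Random moves do not increase total variation, so the law of a typical state is within $9n^3\zeta$ of every $\nu_{ij}$.

**A global labeling.** Draw $z_0\sim\nu$, and draw $u_1,\dots,u_n$ independently and uniformly. For $\sigma\in\Sigma^n$, put $\omega_l=(\sigma_l,u_l)$, and let $\varphi(\sigma)$ be the value at $t=0$ of

$$M_1^{\omega_1}M_2^{\omega_2}\cdots M_n^{\omega_n}z_0 .$$

When $\sigma$ is uniform, the $\omega_l$ are independent and uniform in $\Omega$.

Fix $i<j$. At most $2n$ adjacent transpositions turn this expression into $M_i^{\omega_i}M_j^{\omega_j}z'$, where $z'$ results from the other $n-2$ moves. Each transposition exchanges two moves applied to a typical state that is independent of their arguments. By (ii), it changes the outcome with probability at most $9n^3\zeta+4\eta\le10n^3\zeta$. Hence the two expressions differ with probability at most $20n^4\zeta$.

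Now take a uniformly random face of $\Sigma^n$ with directions $i,j$. The state $z'$ is the same at all of its $b^2$ points. The two expressions agree at all these points except with probability $20b^2n^4\zeta$. Applying (iii) to the typical state $z'$, we find that $\varphi$ is illegal on the face with probability at most

$$20b^2n^4\zeta+9n^3\zeta+(b+1)\eta\le21b^2n^4\zeta=\frac1{100n^2}.$$

This holds for all $i<j$, so some choice of $z_0,u_1,\dots,u_n$ makes $\varphi$ illegal on at most this fraction of all faces. By Lemma 2(3), $G$ is 3-colorable, which is a contradiction. □

*Proof of Theorem 2.* We use the sets (3). They have the common size $\Delta=(2|\Omega|)^\kappa|\mathcal H|$. They are distinct because $B\ge2$, so some $\psi\in\mathcal H$ separates any two targets.

**Size.** The zero-shadow subspace of $\mathcal P_2$ has dimension at least $D$ and codimension $rb^2\le D$. Hence $|V|\ge Q^D\ge2^k$ and $|\mathcal P_2|\le|V|^2$. Moreover $\dim\mathcal P_2\le rb^2(D+1)$, and the number of faces is $K_0=\binom n2|\Omega|^{n-2}$. Therefore

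$$k\le\log m=\kappa\log|V|\le k(n\log k)^{O(1)}.$$

Since $N\le m$ and $2|\Omega|\le|V|$, all views and sets can be listed in time $m^{O(1)}$. We also have $\log m\le c_0k^{O(1)}$, with an exponent independent of $c_0$. Thus a sufficiently large $c_0$ ensures

$$2^{\kappa\delta/2}\ge k^{c_0/2}\ge8\log^2m. \tag{6}$$

**Colorable graphs.** Let $S$ be a product of $\kappa$ independent clusters from Lemma 4. It has size $K=K_0^\kappa$, where $\log K\le(n\log k)^{O(1)}$, and it contains each target with probability $K/m$. Each trace that occurs in $S$ belongs to exactly $(n-1)^\kappa$ members of $S$, and it contributes at most $B|\mathcal H|$ elements to the union. By (6),

$$\gamma(S)\le\frac{KB}{(n-1)^\kappa}\le2K\,2^{-\kappa\delta/2}\le\frac{K}{4\log^2m}.$$

Draw $\lfloor(m/K)\ln m\rfloor+1\le2(m/K)\log m$ such products independently. The expected number of uncovered targets is less than one, so some outcome covers $[m]$. Assign each target to one product that contains it. The resulting partition satisfies $\sum_i\gamma(S_i)\le m/(2\log m)\le m/\lceil\log m\rceil$.

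**Non-colorable graphs.** By monotonicity, it suffices to consider nonempty $S$ with $|S|\le s$. Let $S_y$ be the set of members of $S$ that have the trace $y$. Let $X$ be uniform on $S$, and let $Y$ be a uniformly random trace of $X$. All targets have equally many traces, so $X$ is uniform on $S_Y$ given $Y$. Subadditivity of entropy and Lemma 5 give

$$\mathbb E\log|S_Y|=H(X\mid Y)\le\sum_{l=1}^\kappa H(X_l\mid Y_l)\le\kappa\big(\log(n-1)-\delta\big).$$

Since $\log B\ge\kappa(\log(n-1)-\delta/2)$, Markov's inequality yields $\Pr[|S_Y|\le B]\ge\delta/(2\log n)$. A set of $z\le B$ targets has, on average over $\psi$, at least $z-\binom z2/B\ge z/2$ distinct hash values. Hence

$$\Delta\,\gamma(S)=\sum_y\sum_{\psi\in\mathcal H}|\psi(S_y)|\ge\frac{|\mathcal H|}2\sum_{y:\,|S_y|\le B}|S_y|=\frac{\Delta|S|}2\Pr\big[|S_Y|\le B\big].$$

Thus $\gamma(S)\ge\delta|S|/(4\log n)\ge n^{-c}|S|$ for a sufficiently large constant $c$. □

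*Proof of Theorem 3.* A depth-first traversal of an optimal MTR-a plan has length $2\,\mathrm{OPT}_{\rm a}$. Its initial and final root-to-leaf paths have length one each. Shortcutting the remainder gives an ordering of the targets with TV length at most $\mathrm{OPT}_{\rm a}-1$. The minimum spanning tree is no longer than this, so the list in Algorithm 1 has TV length $L\le2(\mathrm{OPT}_{\rm a}-1)$.

For an interval $S=\{i,\dots,j\}$ of the list, we have coordinatewise

$$q(S)\ge p^{(i)}-\sum_{l=i}^{j-1}\big(p^{(l)}-p^{(l+1)}\big)^+ .$$

Hence $\bar w(S)$ is at most the TV length of the interval. Nodes of equal depth are disjoint intervals, so their deficits sum to at most $L$. There are at most $1+2L/\tau_f$ groups. Lemma 1 bounds the total cost by $1+2L/\tau_f+L\lceil\log m\rceil$, which gives the stated bound. Computing the pairwise distances dominates the running time.

Each group $S$ satisfies $\bar w(S)\le\tau_f/2$. For a target $p$ in $S$, the first edge contributes

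$$\tfrac12\|q(S)-w(S)p\|_1\le\tfrac12\|q(S)-p\|_1+\tfrac12\bar w(S)=\bar w(S)$$

to its Forward-TV score. The remaining edges have total length $\bar w(S)$, and TV distances are at most one. The score is therefore at most $2\bar w(S)\le\tau_f$.

For the lower bounds, add one domain and replace each target $p$ by $\big(1-\frac{\tau_f}2,\ \frac{\tau_f}2p\big)$. Every deficit is multiplied by $\tau_f/2$, so the preceding calculation makes every binary plan feasible. The new MTR-r optimum is thus $1+\frac{\tau_f}2(\mathrm{OPT}_{\rm a}-1)$, which lies between $\frac{\tau_f}2\mathrm{OPT}_{\rm a}$ and $\mathrm{OPT}_{\rm a}$. Both statements of Theorem 1 absorb this constant factor. □

*Proof of Proposition 1.* As in the preceding proof, some ordering of the targets has TV length $L\le\mathrm{OPT}_{\rm a}-1$, and we may assume $L>0$. Let $1+R(\tau)$ be the number of blocks at the first moment when no merge of deficit at most $\tau$ is available. At most $R(\tau)$ merges have deficit above $\tau$. By Lemma 1, the greedy cost is at most $1+\int_0^\infty R(\tau)\,d\tau$.

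For blocks $S,S'$ containing targets $p,p'$, we have

$$q(S\cup S')\ge q(S)-(p-p')^+-\big(p'-q(S')\big),$$

so $\bar w(S\cup S')\le\bar w(S)+\bar w(S')+\mathrm{TV}(p,p')$. Consider the blocks present at threshold $\tau$ that are still unmerged at threshold $2\tau+x$. Their representatives are pairwise more than $x$ apart, so there are at most $1+L/x$ of them. Every other block has been merged at least once. Therefore

$$R(2\tau+x)\le\tfrac12\big(R(\tau)+L/x\big).$$

Put $\tau_i=i\,2^iL/m$. Induction gives $R(\tau_i)\le(1+i/2)\,m/2^i$, so the integer $R(\tau_i)$ vanishes for some $i=O(\log m)$. Since $R$ is nonincreasing, the integral over $[\tau_i,\tau_{i+1}]$ is at most $(1+i/2)(i+2)L$. Summing over $i$ bounds the cost by $1+O(L\log^3m)$. □
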